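# The Cost of a Far Initialization in Sub-quadratic SGD: Tight Lower Bounds with Applications to Robust and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huo, Chen and Xie proved an $O(1/n)$ mean squared error bound for stochastic gradient descent (SGD) on objectives that are strongly convex near the minimizer and grow like $\|\theta\|^k$, $1\le k<2$. From initial distance $R$, their bound takes effect only after $\exp(\Theta(R^{2-k}))$ iterations. We determine how far this burn-in can be shortened by predetermined stepsizes that do not depend on $R$.

For the last iterate, the burn-in is exponential under every schedule, and we find the exact constant in the exponent. Under diminishing stepsizes, it remains exponential for *every* estimator computed from the trajectory, including all forms of averaging. The cause is first-order smoothness: with a $\gamma$-Hölder Hessian, the optimal burn-in is $\Theta(R^{(2-k)(1+\gamma)/\gamma})$. If both the schedule and the estimator are unrestricted, the optimal burn-in for $k=1$ and dimension $d\ge2$ is $\Theta(\log^2R)$.

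For recursive quantile estimation with stepsizes $n^{-\xi}$, $2/5<\xi<1$, and a generic continuous density, the best rate that can be extracted from the trajectory is $n^{-(2+\xi)/3}$. In particular, continuity of the density does not make averaging efficient.

## 1 Introduction

The losses used in robust and quantile regression grow slowly, so that no single observation has much influence. The same feature limits how fast an online method can recover from a poor starting point. Consider the recursion

$$\theta_{n+1}=\theta_n-\alpha_ng_n,\qquad g_n=\nabla f(\theta_n)+w_n(\theta_n),\tag{1}$$

where the $w_n$ are i.i.d. copies of a centered random field $w$ on $\mathbb R^d$. Zhang, Huo, Chen and Xie [1] analyze (1) when $f$ has a Lipschitz gradient, is strongly convex near its minimizer $\theta^*$, and has a tail of order $k\in[1,2)$. For $\alpha_n=\iota/(n+\kappa)$ with large $\iota$ and $\kappa$, their Theorem 2 gives

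$$\mathbb E\|\theta_n-\theta^*\|^2\lesssim \exp(cR^{2-k})\,n^{-\lambda}+n^{-1},\qquad R=\|\theta_0-\theta^*\|,$$

for some $\lambda>1$. The exponential factor is the initial value of their Lyapunov function.

One might hope to remove this factor by a sharper analysis, by other stepsizes, or by averaging the iterates. We examine all three possibilities. Fix a target error $C\sigma^2/n$, where $\sigma^2$ bounds the noise variance and $C>1$. The *burn-in* $N(R)$ is the time from which the target is met on all instances with initial distance at most $R$. Table 1 gives its optimal growth.

| Stepsizes | Output | Objective | Optimal burn-in | Result |
|---|---|---|---|---|
| arbitrary | last iterate | either class below | $\log N(R)\approx\frac{2(\sqrt C-\sqrt{C-1})^2}{2-k}R^{2-k}$ | Theorem 1 |
| diminishing | any estimator | Lipschitz gradient | $\exp(\Theta(R^{2-k}))$ | Theorem 3 |
| diminishing | any estimator | $\gamma$-Hölder Hessian | $\Theta(R^{(2-k)(1+\gamma)/\gamma})$ | Theorem 3 |
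| arbitrary | any estimator | either class, $k=1$, $d\ge2$ | $\Theta(\log^2R)$ for $C>8$ | Theorem 4 |

*Table 1. Each row consists of a lower bound and a matching upper bound. In the first row, the constant is the infimum over schedules.*

Our contributions are the following.

- **The Exact Exponent for the Last Iterate.** We identify the trade-off between asymptotic error and burn-in over all schedules. The stepsizes $\iota/(n+\kappa)$ used in [1] come arbitrarily close to it.

- **Lower Bounds for Every Estimator.** We bound the information about $\theta^*$ contained in the whole trajectory. Under the assumptions of [1], with diminishing stepsizes and $d\ge2$, no estimator improves on the order $\alpha_n$ of the raw iterate.

- **A Tight Bound for Arbitrary Schedules.** Restarts reduce the burn-in to $O(\log^2R)$. For linear tails and $d\ge2$, no schedule and no estimator can do better.

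- **Applications in Robust and Quantile Regression.** The exponential burn-in of the last iterate occurs in every nondegenerate instance of both models. For quantile estimation, we find the exact rate attainable from the trajectory when the density is only continuous.

### 1.1 Additional Related Work

**Stepsizes and initial conditions.** The asymptotic variance under the stepsizes $\iota/n$ goes back to Chung [4]. Bach and Moulines [5] give upper bounds on how fast the initial condition is forgotten. Jain, Nagaraj and Netrapalli [6] prove a lower bound for horizon-free schedules in nonsmooth optimization; as they do, we use the variance recursion of a quadratic to constrain the stepsizes. Huber functions are standard hard instances for predetermined schedules, and [7] uses them for a fixed accuracy and a known initial distance. Shen, Xia and Zhou [8] obtain a logarithmic burn-in for online quantile regression, using stepsizes tuned to the distance from $\theta^*$.

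**Limits of averaging.** Averaging is efficient under a Hölder-type condition on the Hessian and a matching restriction on the stepsizes [2]. Gadat and Panloup [3] treat sub-quadratic objectives with a Lipschitz Hessian.

The closest negative result that we know is [9, Theorem 2]. It shows that tail averaging with polynomial stepsizes can miss the rate $1/n$ without a Lipschitz Hessian, and that paper also notes an extension to the Hölder case. The nonlinear bias of the average is shown to be sharp in [10]. Lower bounds for more general weighted averages appear in [11] for quadratics and in [12] for nonconvex stationarity. Our Theorems 2 and 5 allow all measurable functions of the trajectory and general diminishing schedules.

The exponents in Theorems 2(2) and 5 parallel those of root finding from a passive design [17, 18] and of maximum score estimation [19, 20]. Here the design is generated by SGD itself.

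**Restarts.** Geometric step decay on sharp objectives goes back to Goffin [13], with stochastic versions in [14, 15]. Restarts with growing epochs are common in practice [16]. Our upper bound in Theorem 4 combines these known ideas. The main content of that theorem is its lower bound.

## 2 Preliminaries

Fix $d\ge1$, $k\in[1,2)$, $L\ge5$, $\sigma>0$ and $K\ge2\sigma$. Write

$$q=2-k,\qquad \psi(r)=\min(r,r^{k-1}).$$

**Assumption 1 (Sub-quadratic objective).** The gradient $\nabla f$ is $L$-Lipschitz, and $f$ is $1$-strongly convex on the unit ball around $\theta^*$. For all $\theta$, with $r=\|\theta-\theta^*\|$,

$$\langle\theta-\theta^*,\nabla f(\theta)\rangle\ge r\psi(r),\qquad\|\nabla f(\theta)\|\le L\psi(r).$$

**Assumption 2 (Noise).** For all $\theta$, we have $\mathbb Ew(\theta)=0$, $\mathbb E\|w(\theta)\|^2\le\sigma^2$ and $\mathbb E\exp((\|w(\theta)\|/K)^q)\le4$.

These are Assumptions 1–3 of [1] in normalized units. An instance with constants $\mu,b,\Delta$ in the notation of [1] satisfies them, for suitable $L,\sigma,K$, once $\theta$ is measured in units of $\Delta$ and $f$ in units of $\min(\mu\Delta^2,b\Delta^k)$.

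Assumption 2 admits every centered noise bounded by $\sigma$. It also admits the *Gaussian noise* $\mathcal N(0,\sigma^2I_d/d)$, whose exponential moment is at most $e\,\mathbb E\exp(\|w\|^2/4\sigma^2)\le e\sqrt2$.

**Assumption 3($\gamma$) (Extra smoothness).** For $\gamma\in(0,1]$, we have $\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le L\|\theta-\theta'\|^\gamma$ on the open unit ball around $\theta^*$. For $\gamma=0$ nothing is assumed, which is the setting of [1].

**Definition 1 (Burn-in).** A *method* consists of a deterministic schedule $\alpha_n\ge0$ and estimators $\hat\theta_n$, each a measurable function of $(\theta_0,g_0,\dots,g_{n-1})$. It may depend on $d,k,L,\sigma,K,\gamma$ and on a constant $C>1$, but not on $R$. Its risk and burn-in are

$$\mathrm{Risk}_n(R)=\sup\mathbb E\|\hat\theta_n-\theta^*\|^2,\qquad N(R)=\inf\Big\{N\ge1:\ \mathrm{Risk}_n(R)\le\frac{C\sigma^2}{n}\ \text{ for all }n\ge N\Big\}.$$

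The supremum is over all $(f,w,\theta_0)$ that satisfy Assumptions 1, 2 and 3($\gamma$) and have $\|\theta_0-\theta^*\|\le R$. A schedule is *diminishing* if it is nonincreasing and tends to zero.

The benchmark $\sigma^2/n$ is the error of the sample mean for a quadratic of unit curvature. Thus $C$ measures the tolerated loss of efficiency. Note that $N(R)$ is nondecreasing in $R$.

### 2.1 Notations

We write $A_n=\sum_{t<n}\alpha_t$, $r_n=\|\theta_n-\theta^*\|$ and $\beta=1+\gamma$. The open ball with center $z$ and radius $\rho$ is $\mathbb B(z,\rho)$. Unless stated otherwise, $B$ and $c$ are positive constants that depend only on $d,k,L,\sigma,K,\gamma$ and may change between occurrences.

## 3 Challenges of Proving Lower Bounds and A Family of Hard Instances

### 3.1 Limitations of Prior Work and Challenges

The gradient at distance $R$ has order $R^{k-1}$. Reaching the minimizer therefore requires a total stepsize $A_n\gtrsim R^q$. The task is to show that accuracy forces $A_n$ to be small.

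For the last iterate, large steps create variance. For general estimators this argument fails, since averaging removes that variance. Computing the bias of the average, as in [9, 10], leaves open whether the bias can be corrected. We show instead that large steps keep the iterates away from a small ball around the minimizer. The objective can then be changed inside that ball without detection.

For arbitrary schedules, $A_n$ need not be small. A schedule may also interleave many attempts at different scales and let the estimator pick a successful one. We must then find one event, of substantial probability, on which all attempts fail.

### 3.2 A Family of Hard Instances

Let $f_0$ be the convex radial function with

$$\nabla f_0(\theta)=m(\|\theta\|)\frac{\theta}{\|\theta\|},\qquad m(r)=2\min(r,2^qr^{k-1}).$$

It equals $\|\theta\|^2$ on $\mathbb B(0,2)$, its gradient is $2$-Lipschitz, and $2\psi\le m\le4\psi$. Hence it satisfies Assumptions 1 and 3($\gamma$) with $\theta^*=0$.

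**Lemma 1 (Moving the minimizer).** *There is $\varepsilon_0\in(0,1/2)$ with the following property. For every $\rho>0$, some $f_\rho$ satisfies Assumptions 1 and 3($\gamma$), equals $f_0$ outside $\mathbb B(0,\rho)$, and has a minimizer $z$ with*

$$\|z\|=\varepsilon_0\,\rho\min(1,\rho)^\gamma,\qquad\sup_\theta\|\nabla f_\rho(\theta)-\nabla f_0(\theta)\|\le B\|z\|.$$

*If $\rho\le1$, then $f_\rho$ is convex.*

Let $P$ and $P'$ be the laws of $(g_0,\dots,g_{n-1})$ under $f_0$ and $f_\rho$, with the same noise field and initial point. Since $\|\hat\theta\|^2+\|\hat\theta-z\|^2\ge\|z\|^2/2$, Le Cam's two-point argument [21] gives

$$\max\big\{\mathbb E_P\|\hat\theta_n\|^2,\ \mathbb E_{P'}\|\hat\theta_n-z\|^2\big\}\ge\tfrac14\|z\|^2\,(1-\mathrm{TV}(P,P')).\tag{2}$$

We bound the last factor in two ways. By coupling, it is at least the probability under $f_0$ that $\theta_0,\dots,\theta_{n-1}$ avoid $\mathbb B(0,\rho)$. By Pinsker's inequality, it is at least $1/2$ when $\mathrm{KL}(P\|P')\le1/2$.

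### 3.3 Pivot Results

The first result makes the limited speed of SGD precise.

**Lemma 2 (Travel).** *Suppose that $\|\nabla f(\theta)\|\le L\psi(\|\theta-\theta^*\|)$ and $\mathbb E\|w(\theta)\|^2\le\sigma^2$ for all $\theta$. If $r_0>0$ and $A_n\le r_0^q/(4L)$, then*

$$\mathbb P\Big(\min_{t\le n}r_t\le r_0/2\Big)\le\frac{64\sigma^2}{r_0^2}\sum_{t<n}\alpha_t^2.$$

For upper bounds we use the function

$$V(\theta)=\begin{cases}\|\theta\|^2,&\|\theta\|\le1,\\ \exp\big(\tfrac2q(\|\theta\|^q-1)\big),&\|\theta\|>1,\end{cases}$$

which satisfies $V(\theta)\ge\|\theta\|^2$. This is the piecewise construction of [1], with the pieces matched to first order instead of second order. The change replaces the exponent $k/q$ by $2/q$, which turns out to be sharp.

**Proposition 1 (Drift).** *Let Assumptions 1 and 2 hold with $\theta^*=0$, and put $g=\nabla f(\theta)+w(\theta)$. There is a constant $\bar\alpha\in(0,1/4]$ such that, for all $\theta$, $\alpha\le\bar\alpha$ and $\rho\ge1$:*

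1. $\mathbb EV(\theta-\alpha g)\le(1-2\alpha+B\alpha^2)V(\theta)+\sigma^2\alpha^2+B\alpha^3$;
2. $\mathbb EV(\theta-\alpha g)^2\le(1-2\alpha)V(\theta)^2+B\alpha^3$;
3. $\mathbb EV\big((\theta-\alpha\rho^qg)/\rho\big)\le(1-\alpha)V(\theta/\rho)+\alpha$.

The next result converts accuracy of the last iterate into a bound on the total stepsize.

**Proposition 2 (Stepsize budget).** *Let $\lambda,s,M>0$. Suppose that, for all large $n$,*

$$v_{n+1}\ge(1-2\lambda\alpha_n)v_n+s^2\alpha_n^2,\qquad0\le v_n\le M/n.$$

*Then $\alpha_n\to0$, and $x=\limsup_nA_n/\log n$ is finite. Moreover, either $x=0$ or $s^2x^2\le M(2\lambda x-1)$.*

The last result is deterministic. It says that $O(n/J)$ well-placed outward steps defeat any schedule of length $n\lesssim J^2$ that tries to descend through order $J$ dyadic scales.

**Proposition 3 (Few outward steps suffice).** *Let $s>0$ and $\lambda=\log_2(1+1/s)$. Let $J\ge\lambda$ be an integer, and let $n\le J^2/(20\lambda)$. For any $x_0,\dots,x_{n-1}\ge0$, there is a set $S\subseteq\{0,\dots,n-1\}$ with $|S|\le(\lambda+2)n/J$ and the following property. If $r_0\ge2^{7J}$ and*

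$$r_{t+1}\ge\max(r_t-x_t,\ sx_t)\quad(t<n),\qquad r_{t+1}\ge r_t+x_t\quad(t\in S),\tag{3}$$

*then $r_t\ge2^J$ for all $t\le n$.*

These results are proved in Appendices A–D.

## 4 Main Results

### 4.1 The Last Iterate

**Theorem 1 (Exact Exponent).** *Let $\gamma\in[0,1]$, $C>1$ and $\hat\theta_n=\theta_n$. Define*

$$\Gamma=\frac{2}{2-k}\big(\sqrt C-\sqrt{C-1}\big)^2.$$

1. *Every schedule satisfies $\liminf_{R\to\infty}R^{-q}\log N(R)\ge\Gamma$.*
2. *For every $\varepsilon>0$, some schedule $\alpha_n=\iota/(n+\kappa)$ satisfies $\limsup_{R\to\infty}R^{-q}\log N(R)\le\Gamma+\varepsilon$.*

The lower bound uses one fixed convex objective with Gaussian noise, and it requires no monotonicity of the schedule. The exponential tail of the Lyapunov function in [1] thus reflects the behavior of the algorithm. The proof is in Appendix E.

### 4.2 Arbitrary Estimators with Diminishing Stepsizes

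**Theorem 2 (Information in the Trajectory).** *Let $\gamma\in[0,1]$. Let the schedule be nonincreasing, and let $n\ge1$ satisfy $\alpha_n\le\min(1,\sigma^{-2})$. The following bounds hold for every estimator.*

1. *If $d\ge2$, then $\mathrm{Risk}_n(1)\ge c\,\alpha_n^{\beta}$.*
2. *If $d\ge1$ and $n\alpha_n^\beta\ge1$, then, even with the noise restricted to be Gaussian,*
$$\mathrm{Risk}_n(1)\ge\frac cn\,(n\alpha_n^\beta)^{d/(d+2\beta)}.$$

Both parts use convex objectives. Part 1 uses a bounded noise whose direction depends on the state.

Part 1 is tight for the stepsizes $\iota(n+\kappa)^{-\xi}$ with $0<\xi<1/\beta$. It is attained by the last iterate when $\gamma=0$, and by tail averaging when $\gamma>0$; see (8) and (11) below.

Part 2 shows that $\alpha_n=O(n^{-1/(1+\gamma)})$ is necessary for the rate $1/n$. Up to its endpoint, this is the stepsize restriction of Polyak and Juditsky [2]. No other estimator can relax it.

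**Theorem 3 (Burn-in with Diminishing Stepsizes).** *Let $C>1$. There are constants $c_C,B_C>0$, which may also depend on $C$, such that the following holds.*

1. *If $\gamma=0$, every method with a diminishing schedule has $N(R)\ge\exp(c_CR^q)$ for all large $R$. When $d\ge2$, one can take $c_C=c/C$.*
2. *If $\gamma\in(0,1]$, every method with a diminishing schedule has $N(R)\ge c_CR^{q(1+\gamma)/\gamma}$ for all large $R$. Tail averaging with a suitable diminishing schedule has $N(R)\le B_CR^{q(1+\gamma)/\gamma}$ for all $R\ge1$.*

Since $\Gamma\le2/(qC)$, Theorem 1(2) matches part 1. For $d\ge2$, the match includes the dependence on $C$. Part 2 shows what is lost by assuming only first-order smoothness: with a Lipschitz Hessian, as in [3], the optimal burn-in has order $R^{2(2-k)}$. The proofs are in Appendices F and G.

### 4.3 Arbitrary Estimators with Arbitrary Stepsizes

**Theorem 4 (Optimality of Restarts).** *Let $\gamma\in[0,1]$.*

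1. *If $k=1$ and $d\ge2$, every method has $N(R)\ge c\log^2R$ for all large $R$.*
2. *For all $k\in[1,2)$, $d\ge1$ and $C>8$, there is a method with $N(R)=O(\log^2R)$. Its output is the iterate at the most recent power of two.*

By Theorems 1 and 3, a sub-exponential burn-in under the assumptions of [1] needs two changes at once. The schedule must not be diminishing, and the output must not always be the current iterate. Theorem 4 shows that these changes suffice. The proof is in Appendix H.

## 5 Application to Online Robust Regression

### 5.1 Model Setup

As in [1], the data are i.i.d. copies of $(x,y)$ with $y=x^\top\theta^*+\epsilon+s$. The covariate $x$ is centered, isotropic and independent of the corrupted error $\epsilon+s$. The update is

$$\theta_{n+1}=\theta_n+\alpha_n\,l'(y_n-x_n^\top\theta_n)\,x_n.$$

We assume that $l'$ is bounded and Lipschitz, and that $\mathbb E\,l'(\epsilon+s)^2>0$. The Huber, pseudo-Huber and log-cosh losses are covered.

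### 5.2 Main Result for Online Robust Regression

For the last iterate, the lower bound holds in each individual model.

**Corollary 1.** *Fix any such model and any schedule. Suppose that $\mathbb E\|\theta_n-\theta^*\|^2=O(1/n)$ for one initial point. Then there is $c>0$, depending on the model and the schedule, such that from every initial point at distance $R$,*

$$\mathbb P\big(\|\theta_t-\theta^*\|>R/2\ \text{ for all }t\le e^{cR}\big)\ge1-O(1/R).$$

*The same holds for online quantile regression under Assumption 9 of [1].*

The proof is in Appendix I.

## 6 Application to Online Quantile Regression

### 6.1 Model Setup

We consider the case $x\equiv1$, which is recursive quantile estimation. Fix $\tau\in(0,1)$ and $\theta_0\in\mathbb R$. The observations $y_n$ are i.i.d. with density $p$, distribution function $F$ and $\tau$-quantile $\theta^*$. The update is

$$\theta_{n+1}=\theta_n-\alpha_ng_n,\qquad g_n=\mathbf 1\{y_n\le\theta_n\}-\tau.\tag{4}$$

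As before, estimators see the trajectory and the $g_t$, but not the discarded observations $y_t$.

Let $\mathcal D$ be the set of bounded, continuous, everywhere positive densities, with the metric $\|p-p'\|_\infty+\|p-p'\|_1$. It is a $G_\delta$ subset of the complete space of bounded continuous densities, so Baire's theorem applies. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal D$.

### 6.2 Main Results for Online Quantile Regression

**Theorem 5 (Optimal Rate for Continuous Densities).**

1. *Let the schedule be diminishing with $\sup_nn\alpha_n=\infty$. For every sequence of estimators, a generic $p\in\mathcal D$ satisfies*
$$\limsup_n\ n\,\mathbb E(\hat\theta_n-\theta^*)^2=\infty.$$
2. *Let $\alpha_n=\iota(n+\kappa)^{-\xi}$ with $\iota,\kappa>0$ and $\xi\in(2/5,1)$. For every sequence of estimators and every positive sequence $\delta_n=o(n^{-(2+\xi)/3})$, a generic $p\in\mathcal D$ satisfies*
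$$\limsup_n\ \delta_n^{-1}\,\mathbb E(\hat\theta_n-\theta^*)^2=\infty.$$
3. *For the stepsizes in part 2, the estimator (5) below has $\mathbb E(\hat\theta_n-\theta^*)^2=O(n^{-(2+\xi)/3})$ for every $p\in\mathcal D$.*

The estimator is a discretized maximum score estimator [19]. With $h=(\sqrt{\alpha_n}/n)^{1/3}$, it is

$$\hat\theta_n\in\arg\min\Big\{\sum_{\lfloor n/2\rfloor\le t<n}g_t\mathbf 1\{\theta_t\le y\}\ :\ y\in h\mathbb Z,\ |y-\theta_n|\le2\alpha_n\sqrt n\Big\}.\tag{5}$$

The constraint set is nonempty for large $n$.

If $\sup_nn\alpha_n<\infty$, the iterates stay within $O(\log n)$ of $\theta_0$. Part 1 therefore gives a dichotomy for diminishing schedules. Either the iterates need exponential time to reach a distant quantile, or every estimator misses the rate $1/n$ on some fixed continuous density.

Corollary 4(4) of [1] states an $O(1/n)$ bound for the averaged iterates when $\xi\in[1/2,1)$ and the density is continuous. Every $p\in\mathcal D$ meets its hypotheses. Theorem 5 shows that this statement needs an additional smoothness condition, such as the Lipschitz Hessian assumed in [3]. The proof is in Appendix J.

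## 7 Conclusion

The exponential dependence on the initial distance in [1] cannot be removed for the last iterate, or for any estimator under diminishing stepsizes. Extra smoothness reduces it to a polynomial, and restarts reduce it to $\log^2R$.

Two questions remain. We have proved that $\log^2R$ is optimal only for $k=1$ and $d\ge2$. Our lower bounds also concern predetermined stepsizes in the recursion (1), so they do not cover momentum or data-driven rules such as Kesten's [22].

## References

[1] Y. Zhang, D. Huo, Y. Chen and Q. Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. arXiv:2504.08178, 2025.

[2] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[3] S. Gadat and F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.*, 2023.

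[4] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.

[5] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

[6] P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

[7] A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.

[8] Y. Shen, D. Xia and W.-X. Zhou. Online quantile regression. arXiv:2402.04602, 2024.

[9] Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955, 2024.

[10] Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

[11] Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

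[12] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[13] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.

[14] Y. Xu, Q. Lin and T. Yang. Stochastic convex optimization: Faster local growth implies faster global convergence. *ICML*, 2017.

[15] D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

[16] I. Loshchilov and F. Hutter. SGDR: Stochastic gradient descent with warm restarts. *ICLR*, 2017.

[17] W. Härdle and R. Nixdorf. Nonparametric sequential estimation of zeros and extrema of regression functions. *IEEE Trans. Inform. Theory*, 1987.

[18] A. Nazin, B. Polyak and A. Tsybakov. Optimal and robust kernel algorithms for passive stochastic approximation. *IEEE Trans. Inform. Theory*, 1992.

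[19] C. Manski. Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*, 1975.

[20] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] H. Kesten. Accelerated stochastic approximation. *Ann. Math. Statist.*, 1958.

## A Proofs of Lemmas 1 and 2

Throughout the appendices, we take $\theta^*=0$ whenever only one instance is involved.

### A.1 Proof of Lemma 1

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$ and has compact support in $\mathbb B(0,1)$. Put $\varepsilon=\varepsilon_0\min(1,\rho)^\gamma$, choose $z$ with $\|z\|=\varepsilon\rho$, and define

$$\Phi(\theta)=\theta-z\chi(\theta/\rho),\qquad f_\rho=f_0\circ\Phi.$$

Then $f_\rho=f_0$ outside $\mathbb B(0,\rho)$. Inside that ball,

$$D\Phi=I_d+O(\varepsilon),\qquad D^j\Phi=O(\varepsilon\rho^{1-j})\ \ (j=2,3),\qquad\|\nabla f_0(\Phi)\|\le2\|\Phi\|\le4\rho.$$

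All implied constants are independent of $\rho$. Since $\nabla f_\rho=D\Phi^\top\nabla f_0(\Phi)$, we get $\|\nabla f_\rho-\nabla f_0\|=O(\varepsilon\rho)$.

**Growth.** Let $r=\|\theta-z\|$. Because $\chi(z/\rho)=1$, we have $\Phi(\theta)=\theta-z+O(\varepsilon r)$. Hence

$$\|\nabla f_\rho(\theta)\|=(1+O(\varepsilon))\,m(r),\qquad\langle\theta-z,\nabla f_\rho(\theta)\rangle=(1+O(\varepsilon))\,r\,m(r).$$

As $2\psi\le m\le4\psi$ and $L\ge5$, both growth conditions hold for small $\varepsilon_0$.

**Curvature.** The gradient $\nabla f_\rho$ is locally Lipschitz, and almost everywhere

$$\nabla^2f_\rho=D\Phi^\top\nabla^2f_0(\Phi)\,D\Phi+O(\varepsilon).$$

This matrix has norm at most $2+O(\varepsilon)\le L$. It equals $2I_d+O(\varepsilon)\succeq I_d$ wherever $\|\Phi\|<2$. That region contains $\mathbb B(z,1)$, which gives local strong convexity. For $\rho\le1$ it also contains $\mathbb B(0,\rho)$, so $f_\rho$ is convex.

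**Smoothness.** On $\mathbb B(z,1)$ we have $f_\rho=\|\Phi\|^2$, whose third derivatives are $O(\varepsilon/\rho)$. Therefore, on this ball,

$$\|\nabla^2f_\rho(\theta)-\nabla^2f_\rho(\theta')\|\le B\varepsilon\min(1,\|\theta-\theta'\|/\rho)\le B\varepsilon_0\|\theta-\theta'\|^\gamma.$$

Assumption 3($\gamma$) follows for small $\varepsilon_0$. ∎

### A.2 Proof of Lemma 2

Let $u_t$ be a unit vector with $\theta_t=r_tu_t$. Projecting (1) on $u_t$ gives

$$r_{t+1}\ge r_t-L\alpha_tr_t^{k-1}-\alpha_t\langle w_t(\theta_t),u_t\rangle.$$

Let $M_t=\sum_{j<t}\alpha_j\langle w_j(\theta_j),u_j\rangle$. By Kolmogorov's inequality, the event $\max_{t\le n}|M_t|\ge r_0/8$ has at most the stated probability.

Outside this event, suppose $r_t<r_0$ for some $t\le n$. Let $j<t$ be the last time with $r_j\ge r_0$. Since $L\alpha_j\le r_0^q$,

$$r_j-L\alpha_jr_j^{k-1}=r_j(1-L\alpha_jr_j^{-q})\ge r_0-L\alpha_jr_0^{k-1}.$$

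Summing from $j$ to $t-1$ gives $r_t\ge r_0-Lr_0^{k-1}A_n-|M_t-M_j|>r_0/2$. ∎

## B Proof of Proposition 1

Write $r=\|\theta\|$ and $\bar\psi=\max(1,\psi)$. Regard $V$, $\bar V=\max(1,V)$ and $U=\bar V/\bar\psi^2$ also as functions of $r$.

**A general estimate.** In this step we use only Assumption 2 and the bounds $\langle\theta,\nabla f\rangle\ge r\psi(r)$ and $\|\nabla f\|\le L\bar\psi(r)$.

Since $V'=2V/\psi$, we have $\langle\nabla V,\nabla f\rangle\ge2V$. The gradient $\nabla V$ is locally Lipschitz. Off the unit sphere, direct differentiation gives

$$\|\nabla^2V\|\le4U,\qquad\|\nabla^2(V^2)\|\le16U\bar V.$$

The logarithmic derivatives of $\bar V$ and $U$ vanish for $r<1$ and lie in $[0,2r^{q-1}]$ for $r>1$. Every point between $\theta$ and $\theta-\alpha g$ has norm at most $r+\alpha L\bar\psi(r)+\alpha\|w\|$. On that segment, $\bar V$ and $U$ therefore exceed their values at $\theta$ by at most the factor

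$$Y=\exp\big(2\alpha L+2(\alpha\|w\|)^q/q\big).$$

For small $\bar\alpha$, Assumption 2 gives $\mathbb E[Y^2(1+\|w\|^4)]\le B$. Taylor's formula and the identity $U\bar\psi^2=\bar V$ now yield

$$\mathbb EV(\theta-\alpha g)^j\le(1-2j\alpha)V(\theta)^j+B\alpha^2\bar V(\theta)^j,\qquad j=1,2.\tag{6}$$

**Parts 1 and 2.** For $r\ge1/2$, we have $\bar V\le4V$, and both parts follow from (6).

For $r<1/2$, put $y=\theta-\alpha\nabla f(\theta)$. Then $\|y\|^2\le(1-2\alpha+L^2\alpha^2)r^2\le r^2$. Thus $V(y-\alpha w)=\|y-\alpha w\|^2$ unless $\alpha\|w\|>1/2$. The exceptional event contributes at most $\mathbb E[Y^2(2\alpha\|w\|)^4]\le B\alpha^4$ to either expectation. Moreover,

$$\mathbb E\|y-\alpha w\|^2\le\|y\|^2+\sigma^2\alpha^2,\qquad\mathbb E\|y-\alpha w\|^4\le\|y\|^4+B\alpha^2r^2+B\alpha^4.$$

The first inequality gives part 1. The second gives part 2, using $B\alpha^2r^2\le\alpha r^4+B^2\alpha^3$.

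**Part 3.** The variable $\theta/\rho$ takes a step of size $\alpha$ with stochastic gradient $\rho^{1-k}g$. The rescaled noise satisfies Assumption 2, and

$$\psi(r)\le\rho^{1-k}\psi(\rho r)\le\bar\psi(r).$$

So (6) applies to $\theta/\rho$. Use $\bar V\le1+V$ and take $B\bar\alpha\le1$. ∎

### B.1 Two Consequences

Let $\alpha_n=\iota/(n+\kappa)\le\bar\alpha$ with $\iota>1/2$. Then

$$\prod_{t\le j<n}(1-2\alpha_j+B\alpha_j^2)\le\Big(1+O\Big(\frac1{t+\kappa}\Big)\Big)\Big(\frac{t+\kappa}{n+\kappa}\Big)^{2\iota}.$$

Iterating part 1 gives

$$\mathbb Er_n^2\le O(n^{-2\iota})\,V(\theta_0)+\Big(\frac{\iota^2}{2\iota-1}+o(1)\Big)\frac{\sigma^2}{n}.\tag{7}$$

The $O$ and $o$ terms depend on $\iota$ and $\kappa$, but are uniform over instances and initial points.

Next let $\alpha_n=\iota(n+\kappa)^{-\xi}\le\bar\alpha$ with $\xi\in(0,1)$. Define $y_0=0$ and $y_{n+1}=(1-2\alpha_n)y_n+B\alpha_n^3$. Since $\alpha_n^2-\alpha_{n+1}^2=o(\alpha_n^3)$, for large $n$ we have

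$$y_{n+1}-B\alpha_{n+1}^2\le(1-2\alpha_n)(y_n-B\alpha_n^2).$$

Hence $y_n\le2B\alpha_n^2$ eventually. Part 2 gives

$$\mathbb Er_n^4\le V(\theta_0)^2e^{-2A_n}+B\alpha_n^2\qquad(n\ge n_0).\tag{8}$$

Here $n_0$ depends on the schedule but not on the instance, and $B$ depends on neither.

## C Proof of Proposition 2

The hypotheses give $s^2\alpha_n^2\le(1+2\lambda\alpha_n)M/n$, so $\alpha_n\to0$. If $\alpha_n=0$ eventually, then $x=0$. Otherwise $v_n>0$ for all large $n$.

Choose $n_0\ge2$ such that the hypotheses, $v_n>0$ and $\lambda\alpha_n\le1/4$ all hold for $n\ge n_0$. For these $n$,

$$(1-2\lambda\alpha_n)v_n\le v_{n+1}-s^2\alpha_n^2\le v_{n+1}\exp(-s^2n\alpha_n^2/M).$$

Take logarithms, use $\log(1-u)\ge-u-u^2$ on $[0,1/2]$, and sum. Since $v_n\le M/n$,

$$\Big(\frac{s^2}M-\frac{4\lambda^2}{n_0}\Big)\sum_{n_0\le t<n}t\alpha_t^2\le2\lambda A_n-\log n+O(1).$$

By Cauchy–Schwarz, the sum is at least $(A_n-A_{n_0})^2/\log n$. Take $n_0$ large enough that its coefficient is positive, and divide by $\log n$. This shows that $x<\infty$ and

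$$\Big(\frac{s^2}M-\frac{4\lambda^2}{n_0}\Big)x^2\le2\lambda x-1.$$

Let $n_0\to\infty$. ∎

## D Proof of Proposition 3

**Reduction to a few checkpoints.** Set $D_n=2^J$. For $t=n-1,\dots,0$, define

$$\tilde D_t=\begin{cases}2^J,&sx_t\ge D_{t+1},\\ D_{t+1}+x_t,&sx_t<D_{t+1}.\end{cases}$$

If $\tilde D_t\ge4^J$, call $t$ a *checkpoint* and set $D_t=2^J$. Otherwise set $D_t=\tilde D_t$.

In all cases, $2^J\le D_t<4^J$ and $\tilde D_t\le2^\lambda D_{t+1}\le8^J$. Growing from $2^J$ to $4^J$ takes at least $J/\lambda$ steps. So the number $M$ of checkpoints satisfies

$$M\le\lambda n/J\le J/20.$$

By (3), $r_t\ge\tilde D_t$ implies $r_{t+1}\ge D_{t+1}$. Also $r_0\ge\tilde D_0$. By induction, it suffices to choose $S$ so that $r_t\ge8^J$ at every checkpoint.

**Choice of a scale.** Give time $t$ the position $X_t=\sum_{u<t}x_u$. A *gap* is the difference between the positions of two consecutive checkpoints.

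Consider the $J$ scales $\ell\in\{8^J,\dots,8^{2J-1}\}$. Call $\ell$ *good* if the gaps of size at most $8\ell$ have total length at most $\ell$. For each gap $g$,

$$\sum_{\ell:\ g\le8\ell}\frac g\ell\le8\Big(1+\frac18+\frac1{64}+\cdots\Big)<10.$$

Summing over gaps shows that at most $10M\le J/2$ scales are not good.

Let $n_\ell$ count the times $u<n$ for which the distance from $X_u$ to the nearest checkpoint position in $[X_u,\infty)$ lies in $(\ell,8\ell)$. These ranges are disjoint, so $\sum_\ell n_\ell\le n$. We can therefore fix a good scale $\ell$ with $n_\ell\le2n/J$.

**Choice of $S$.** Split the checkpoints into clusters by cutting at the gaps larger than $8\ell$. Since $\ell$ is good, the positions in each cluster span at most $\ell$. For each cluster, with leftmost position $X$, put into $S$ every $u$ such that $[X_u,X_{u+1}]$ meets the window $(X-8\ell,X-\ell)$.

The times selected for one cluster are consecutive and precede that cluster. All but at most one of them have $X_u$ inside the window. No checkpoint has its position in $(X-8\ell,X)$, so those times are counted in $n_\ell$. Hence

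$$|S|\le M+n_\ell\le(\lambda+2)n/J.$$

**Verification.** Let $t$ be a checkpoint in a cluster with leftmost position $X$, so that $X_t\le X+\ell$.

If $X<8\ell$, then $r_t\ge r_0-9\ell\ge\ell$, because $10\ell\le2^{7J}$.

If $X\ge8\ell$, the selected steps cover the window. By (3), they raise $r$ to at least $7\ell$. The remaining steps before $t$ have total length at most $2\ell$, so $r_t\ge5\ell$.

In both cases $r_t\ge8^J$. ∎

## E Proof of Theorem 1

Let $\iota_C=C+\sqrt{C^2-C}$ be the larger root of $x^2=C(2x-1)$. Then

$$2\iota_C-1=(\sqrt C+\sqrt{C-1})^2,\qquad\Gamma=\frac{2}{q(2\iota_C-1)}.$$

**Lower bound.** We may assume that $N(R)<\infty$ for all $R$. Take $\nabla f(\theta)=\psi(\|\theta\|)\theta/\|\theta\|$ with Gaussian noise. This instance is admissible for every $\gamma$.

Put $v_n=\mathbb Er_n^2$ and $\Psi(v)=\min(v,v^{k/2})$. The function $\Psi$ is concave and satisfies $\Psi(r^2)=r\psi(r)$. Expanding the square in (1) and applying Jensen's inequality gives

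$$v_{n+1}\ge v_n-2\alpha_n\Psi(v_n)+\sigma^2\alpha_n^2.\tag{9}$$

First start at distance $1$. Since $\Psi(v)\le v$, Proposition 2 applies with $\lambda=1$, $s=\sigma$ and $M=C\sigma^2$. It gives $\alpha_n\to0$ and $\limsup A_n/\log n\le\iota_C$. Fix $\varepsilon>0$, and choose $n_0\ge C\sigma^2$ such that

$$1-2\alpha_n\ge\frac1{1+\varepsilon},\qquad A_n\le(1+\varepsilon)\iota_C\log n\qquad(n\ge n_0).$$

Now start at distance $R$. The index $n_0$ does not depend on $R$, so (9) gives $v_{n_0}\ge(1-o(1))R^2$ as $R\to\infty$. Define

$$\Lambda(v)=\int_1^v\frac{du}{\Psi(u)}=\begin{cases}\log v,&v\le1,\\ \frac2q(v^{q/2}-1),&v>1.\end{cases}$$

For $n\ge n_0$, we have $\Psi\ge(1-2\alpha_n)\Psi(v_n)$ on the interval $[v_n-2\alpha_n\Psi(v_n),\,v_n]$. Thus (9) gives

$$\Lambda(v_{n+1})\ge\Lambda(v_n)-2(1+\varepsilon)\alpha_n.$$

At $n=\max(N(R),n_0)$, we conclude that

$$\log\frac{C\sigma^2}{n}\ge\Lambda(v_n)\ge\Big(\frac2q-o(1)\Big)R^q-2(1+\varepsilon)^2\iota_C\log n.$$

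Rearrange, let $R\to\infty$, and then let $\varepsilon\to0$.

**Upper bound.** Choose $\iota\in(1,\iota_C)$ and $\kappa=\iota/\bar\alpha$. Then $\iota^2/(2\iota-1)<C$. By (7), the target is met once $n^{2\iota-1}$ exceeds a constant multiple of $\exp(2R^q/q)$. Hence

$$\limsup_{R\to\infty}R^{-q}\log N(R)\le\frac{2}{q(2\iota-1)}.$$

Take $\iota$ close to $\iota_C$. ∎

## F Proof of Theorem 2

We compare $f_0$ with $f_\rho$ for some $\rho\le1$, starting from a point of norm $1/2$. Both initial distances are at most $1$, and $\|z\|=\varepsilon_0\rho^\beta$. We use the inequalities

$$\|\theta-\alpha\nabla f_0(\theta)\|\ge(1-2\alpha)_+\|\theta\|,\qquad(1-2\alpha)_+^2\ge1-4\alpha.\tag{10}$$

**Part 1.** We may assume $\alpha_n>0$. Choose measurably a unit vector $e(\theta)$ orthogonal to $\theta$. Let $w(\theta)=\sigma\zeta e(\theta)$, where $\zeta$ is a uniform random sign. Set $\rho^2=\sigma^2\alpha_n/4\le1/4$.

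Under $f_0$, the noise is orthogonal to the deterministic part of the update. If $r_t\ge\rho$ and $t<n$, then (10) and $\alpha_t\ge\alpha_n$ give

$$r_{t+1}^2\ge(1-2\alpha_t)_+^2\rho^2+\sigma^2\alpha_t^2\ge\rho^2+\alpha_t(\sigma^2\alpha_t-4\rho^2)\ge\rho^2.$$

The iterates therefore avoid $\mathbb B(0,\rho)$ up to time $n$. By (2), $\mathrm{Risk}_n(1)\ge\varepsilon_0^2\rho^{2\beta}/4=c\alpha_n^\beta$.

**Part 2.** Use Gaussian noise. Define $Z_0=0$ and $Z_{t+1}=(1-2\alpha_t)_+Z_t-\alpha_tw_t$.

The law of $\|y-\alpha w\|$ depends only on $\|y\|$. It is stochastically increasing in $\|y\|$, by the monotonicity of the noncentral chi-square law in its noncentrality parameter. By (10) and induction, $r_t$ under $f_0$ stochastically dominates $\|Z_t\|$.

Write $Z_t\sim\mathcal N(0,s_t^2\sigma^2I_d/d)$. If $s_t^2\ge u$ with $0\le u\le\alpha_n/8$ and $t<n$, then

$$s_{t+1}^2\ge u+\alpha_t(\alpha_t-4u)\ge u+\alpha_n^2/2.$$

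Thus $s_t^2\ge\min(t\alpha_n^2/2,\ \alpha_n/8)$. For $1/(4\alpha_n)\le t\le n$, it follows that

$$\mathbb P(r_t<\rho)\le B(\rho/\sqrt{\alpha_n})^d.$$

The chain rule for relative entropy and Lemma 1 give

$$\mathrm{KL}(P\|P')=\frac d{2\sigma^2}\sum_{t<n}\mathbb E_P\|\nabla f_\rho(\theta_t)-\nabla f_0(\theta_t)\|^2\le B\rho^{2\beta}\Big(\frac1{\alpha_n}+n\Big(\frac{\rho}{\sqrt{\alpha_n}}\Big)^d\Big).$$

Choose $\rho=c_1\sqrt{\alpha_n}\,(n\alpha_n^\beta)^{-1/(d+2\beta)}$. The right side is then at most $B(c_1^{2\beta}+c_1^{d+2\beta})$, which is at most $1/2$ for a small constant $c_1$. By (2), $\mathrm{Risk}_n(1)\ge\varepsilon_0^2\rho^{2\beta}/8$, which is the claimed bound. ∎

## G Proof of Theorem 3

**Lower bounds.** We may assume that $N(R)<\infty$ for all $R$. Then $\mathrm{Risk}_n(1)\le C\sigma^2/n$ for large $n$. Theorem 2(2) gives

$$n\alpha_n^\beta\le M:=(BC)^{1+2\beta/d}$$

for all large $n$. When $d\ge2$, Theorem 2(1) allows $M=BC$. Consequently,

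$$A_n\le O(1)+\begin{cases}M\log n,&\gamma=0,\\ BM^{1/\beta}n^{\gamma/\beta},&\gamma>0.\end{cases}$$

Now compare $f_0$ and $f_1$ under Gaussian noise, starting from a point of norm $R/2$. Suppose that $A_n\le(R/2)^q/(4L)$. Then $\sum_{t<n}\alpha_t^2\le\alpha_0A_n=O(R)$. For large $R$, Lemma 2 shows that the iterates under $f_0$ avoid the unit ball with probability at least $1/2$. By (2), $\mathrm{Risk}_n(R)\ge\varepsilon_0^2/8$.

This exceeds $C\sigma^2/n$ for all $n\ge n_1$, where $n_1$ does not depend on $R$. Therefore

$$A_{\max(N(R),\,n_1)}>\frac{(R/2)^q}{4L}.$$

Combining this with the bound on $A_n$ proves both lower bounds.

**Upper bound for $\gamma>0$.** Fix $\delta\in(0,1)$. Let $n'=\lceil\delta n\rceil$, and let $\hat\theta_n$ be the average of $\theta_{n'},\dots,\theta_{n-1}$.

With $H=\nabla^2f(0)\succeq I_d$, Assumptions 1 and 3($\gamma$) give $\|\nabla f(\theta)-H\theta\|\le2L\|\theta\|^\beta$ for all $\theta$. We use the decomposition of [2]:

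$$H\theta_t=-w_t(\theta_t)+\frac{\theta_t-\theta_{t+1}}{\alpha_t}-\big(\nabla f(\theta_t)-H\theta_t\big).$$

Put $\eta=\max_{n'\le t\le n}(\mathbb Er_t^4)^{1/4}$. The noise terms are orthogonal in $L^2$. Summing the middle terms by parts, we obtain

$$\big(\mathbb E\|\hat\theta_n\|^2\big)^{1/2}\le\frac\sigma{\sqrt{n-n'}}+\frac{2\eta}{(n-n')\alpha_n}+2L\eta^\beta.\tag{11}$$

Take $\alpha_t=\iota(t+1)^{-1/\beta}$ with $\iota\le\bar\alpha$. Then $A_t\ge\iota t^{\gamma/\beta}$, while $V(\theta_0)^2\le\exp(4R^q/q)$. By (8), $\eta\le B\sqrt{\alpha_{n'}}$ once $n$ exceeds $R^{q\beta/\gamma}$ times a constant depending on $\iota$ and $\delta$. For such $n$, (11) gives

$$\big(n\,\mathbb E\|\hat\theta_n\|^2\big)^{1/2}\le\frac\sigma{\sqrt{1-\delta}}+B\sqrt{\iota^\beta/\delta}+o(1),$$

uniformly over instances. Choose first $\delta$ and then $\iota$ so that the first two terms sum to less than $\sigma\sqrt C$. ∎

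## H Proof of Theorem 4

### H.1 Lower Bound

Choose measurable orthonormal vectors $u(\theta)$ and $e(\theta)$ with $\theta=\|\theta\|u(\theta)$. Let

$$w(\theta)=\tfrac\sigma2\,\zeta\,e(\theta)+\eta\,u(\theta).$$

Here $\zeta$ is a uniform sign. Independently, $\eta=-12$ with probability $\nu$, and $\eta=12\nu/(1-\nu)$ otherwise. Assumption 2 holds for a sufficiently small constant $\nu\in(0,1/4]$.

Run SGD on $f_0$, and note that $0\le m\le4$ because $k=1$. The next iterate has radial coordinate $r_t-\alpha_t(m(r_t)+\eta_t)$, and an orthogonal component of length $\sigma\alpha_t/2$.

Put $x_t=8\alpha_t$ and $s=\sigma/16$. The first inequality in (3) then always holds, and the second holds whenever $\eta_t=-12$.

Let $J$ be the largest integer with $2^{7J+1}\le R$, and start at norm $2^{7J}$. For large $R$ and $n\le J^2/(20\lambda)$, Proposition 3 supplies a deterministic set $S$. With probability $\nu^{|S|}$, we have $\eta_t=-12$ for all $t\in S$. On this event, the iterates avoid $\mathbb B(0,2^J)$.

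Apply (2) with $\rho=2^J$. Both initial distances are at most $R$, so

$$\mathrm{Risk}_n(R)\ge\tfrac14\,\varepsilon_0^2\,4^J\,\nu^{(\lambda+2)n/J}.$$

For a small constant $c$ and $1\le n\le cJ^2$, this is at least $\varepsilon_0^22^J/4$. That exceeds $C\sigma^2$ for large $R$. Hence $N(R)>cJ^2$. ∎

### H.2 Upper Bound

**The method.** Set $\alpha_0=\alpha_1=0$. Epoch $i\ge1$ consists of the times $2^i\le t<2^{i+1}$. Put $J=J_i=\lfloor c_12^{i/2}\rfloor$.

- The first half of the epoch runs stages $j=J,J-1,\dots,0$. Stage $j$ takes $\lceil20J/(q\bar\alpha)\rceil$ steps of size $\bar\alpha2^{jq}$. For a small constant $c_1$, the stages fit into this half. Any remaining stepsizes are zero.
- The second half uses the stepsizes $1/(t'+1/\bar\alpha)$ for $0\le t'<T:=2^{i-1}$.

For $2^{i+1}\le n<2^{i+2}$, the output is $\theta_{2^{i+1}}$. Note that $T>n/8$.

Assume from now on that $i$ exceeds a large constant and that $R\le2^{J_{i-1}}$. Both conditions hold after $O(\log^2R)$ iterations.

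**A crude moment bound.** Concavity of $r\mapsto r^q$ and the bound $\psi(r)\le r^{1-q}$ give

$$r_{t+1}^q\le r_t^q+L\alpha_t+(\alpha_t\|w_t(\theta_t)\|)^q.$$

All stepsizes up to the end of epoch $i$ are at most $2^{qJ_i}$. By Minkowski's inequality,

$$\|r_t\|_{L^{50}}\le B\big(R+2^{i/q}2^{J_i}\big)\qquad(t\le2^{i+1}).$$

We have $J_{i-1}/J_i\to2^{-1/2}<0.8$ and $i=o(J_i)$. Hence $\|r_{2^i}\|_{L^{50}}\le2^{0.8J}$ and $\|r_{2^{i+1}}\|_{L^4}\le2^{2J}$. In particular, $\mathbb P(r_{2^i}>2^J)\le2^{-10J}$.

**The stages.** Say that stage $j$ *succeeds* if it ends with $r\le2^j(5J)^{1/q}$.

Suppose that it starts with $r\le2^{j+1}(5J)^{1/q}$. Then initially $V(\theta/2^j)\le e^{20J/q}$. By Proposition 1(3), the conditional expectation of $V(\theta/2^j)$ at the end of the stage is at most $2$. By Markov's inequality, the stage fails with conditional probability at most $2e^{2-10J}$.

Let $E$ be the event that $r_{2^i}\le2^J$ and that stages $J,\dots,1$ succeed. Then $\mathbb P(E^c)\le2\cdot2^{-10J}$, and $\mathbb E[V(\theta);E]\le2$ at the end of stage $0$.

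**The second half.** On $E$, apply (7) conditionally with $\iota=1$. On $E^c$, apply Cauchy–Schwarz. This gives

$$\mathbb Er_{2^{i+1}}^2\le(1+o(1))\frac{\sigma^2}T+2^{4J}\sqrt{2\cdot2^{-10J}}\le(8+o(1))\frac{\sigma^2}n.$$

The $o(1)$ term is uniform over instances, so the target is met for every $C>8$. ∎

## I Proof of Corollary 1

In both models, $\nabla f$ is bounded, Lipschitz and zero at $\theta^*$. The function $\theta\mapsto\mathbb E\|w(\theta)\|^2$ is bounded and continuous. Its value at $\theta^*$ is $d\,\mathbb E\,l'(\epsilon+s)^2$ for robust regression and $d\,\tau(1-\tau)$ for quantile regression. Both values are positive.

Along the run with $v_n=\mathbb Er_n^2=O(1/n)$, the iterates converge to $\theta^*$ in probability. So there are $L',s_0>0$ such that, for large $n$,

$$v_{n+1}\ge(1-2L'\alpha_n)v_n+s_0^2\alpha_n^2.$$

By Proposition 2, the stepsizes are bounded and $A_n=O(\log n)$.

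For $n=\lfloor e^{cR}\rfloor$ with small $c$, Lemma 2 therefore applies with $k=1$ and $r_0=R$. Since $\sum_{t<n}\alpha_t^2=O(R)$, the claim follows. ∎

## J Proof of Theorem 5

In this appendix, constants may depend on $p$, $\tau$, $\theta_0$ and the schedule. We translate so that the quantile of $p$ is $0$, and write $b(y)=F(y)-\tau$. Then $b(y)$ has the sign of $y$, and

$$\mathbb E[g_t\mid\theta_t]=b(\theta_t),\qquad c\min(|y|,1)\le|b(y)|\le B|y|,\qquad c\le|g_t|\le1.$$

The occupation estimates below are discrete forms of Tanaka's formula.

### J.1 A Preliminary Fact

**Lemma 3.** *For a nonincreasing schedule, any $n$ with $n\alpha_n\ge1$, and any $h>0$,*

$$\sum_{t<n}\mathbb P(|\theta_t|\le h)\le B\Big(\frac{nh}{\sqrt{\alpha_n}}+\sum_{t<n}\sqrt{\alpha_t}\Big).$$

*Proof.* We may assume $h\le\sqrt{\alpha_n}$. The times with $\alpha_t>1$ are covered by the last sum. Split the other times into the intervals

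$$T_a=\{t<n:\ a/2<\alpha_t\le a\},\qquad a\in\{1,\tfrac12,\tfrac14,\dots\}.$$

Fix a nonempty $T_a$, so that $a\ge\alpha_n$. Put $\omega=\sqrt a$ and $H=\max(h,a)\le\omega$.

Let $\phi$ be the even $C^1$ function with $\phi(0)=0$ and

$$\phi''(y)=\begin{cases}1,&|y|<2H,\\ -2H/\omega,&2H<|y|<2H+\omega,\\ 0,&|y|>2H+\omega.\end{cases}$$

Then $|\phi'|\le2H$, and $\phi'$ vanishes outside $[-3\omega,3\omega]$. Hence $0\le\phi\le6H\omega$ and $|\phi'b|\le BH\omega$.

A step that starts in $[-h,h]$ stays in $[-2H,2H]$. For $t\in T_a$, Taylor's formula therefore gives

$$\mathbb E\phi(\theta_{t+1})-\mathbb E\phi(\theta_t)\ge ca^2\,\mathbb P(|\theta_t|\le h)-BaH\omega-a^2H/\omega.$$

Summing over $T_a$ yields

$$\sum_{t\in T_a}\mathbb P(|\theta_t|\le h)\le B\,\frac H\omega\Big(|T_a|+\frac1a\Big)\le B\Big(\frac h{\sqrt a}+\sqrt a\Big)\Big(|T_a|+\frac1a\Big).$$

Now sum over the dyadic values $a\ge\alpha_n$. The terms containing $|T_a|$ give the stated bound. The other terms sum to at most $B(h\alpha_n^{-3/2}+\alpha_n^{-1/2})$, which is absorbed because $n\alpha_n\ge1$. ∎

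### J.2 Proof of Parts 1 and 2

In part 1, put $\delta_n=1/n$. For $M\in\mathbb N$, let $\mathcal D_M$ be the set of densities whose mean squared error is at most $M\delta_n$ for all $n\ge1$.

At time $n$, the error is a finite sum over the $2^n$ possible trajectories. Their probabilities and the quantile depend continuously on $p$, so $\mathcal D_M$ is closed. By Baire's theorem, it suffices to show that each $\mathcal D_M$ has empty interior.

Suppose that $\mathcal D_M$ contains a ball around $p$. With the cutoff $\chi$ from Appendix A, define

$$F_h(y)=F(y)-\varepsilon h\,\chi(y/h),\qquad0<h\le1.$$

For a small fixed $\varepsilon>0$, all the densities $F_h'=p-\varepsilon\chi'(\cdot/h)$ lie in that ball. The $\tau$-quantile of $F_h$ is at least $\min(1/2,\ \varepsilon/\|p\|_\infty)\,h$.

The functions $F$ and $F_h$ agree outside $[-h,h]$. Inside that interval, they differ by at most $\varepsilon h$ and take values in $[F(-1),F(1)]\subset(0,1)$. Let $P$ and $P'$ be the corresponding laws of the trajectory. The chain rule and Lemma 3 give, whenever $n\alpha_n\ge1$,

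$$\mathrm{KL}(P\|P')\le Bh^2\sum_{t<n}\mathbb P(|\theta_t|\le h)\le B\Big(\frac{nh^3}{\sqrt{\alpha_n}}+h^2\sum_{t<n}\sqrt{\alpha_t}\Big).\tag{12}$$

If this is at most $1/2$, the two-point bound (2) forces $M\delta_n\ge ch^2$.

**Part 1.** Take $h=Q/\sqrt n$ for a fixed $Q$, along a subsequence with $n\alpha_n\to\infty$. Since $\alpha_t\to0$, the right side of (12) tends to zero. Thus $M\ge cQ^2$ for every $Q$, a contradiction.

**Part 2.** Take $h=c_1n^{-(2+\xi)/6}$. The right side of (12) is at most $B(c_1^3+c_1^2n^{(2-5\xi)/6})$, which is at most $1/2$ for small $c_1$. Thus $M\delta_n\ge cn^{-(2+\xi)/3}$ for large $n$, again a contradiction. ∎

### J.3 Proof of Part 3

Let $n'=\lfloor n/2\rfloor$, and put

$$a=\alpha_n,\qquad\omega=\sqrt a,\qquad G=na,\qquad D=\omega\sqrt G,\qquad h=\omega G^{-1/3}.$$

Then $G$ grows like a positive power of $n$. Also $a/h\to0$, because $\xi>2/5$. All sums and counts below are over $n'\le t<n$, where $a\le\alpha_t\le3a$ for large $n$.

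After the stochastic gradient is rescaled by a constant, (4) satisfies Assumptions 1 and 2 with $k=1$. The finitely many rescaled stepsizes above $\bar\alpha$ move the iterate a bounded distance. So (8) gives $\mathbb E\theta_t^4\le B\alpha_t^2$. The event

$$E_0=\{|\theta_{n'}|\le D,\ |\theta_n|\le D\}$$

therefore has probability at least $1-BG^{-2}$.

**A pathwise identity.** For $u\in\mathbb R$ and $s\ge h/4$, let $\phi$ be the Huber function with $\phi(u)=\phi'(u)=0$ and $\phi''=\mathbf 1_{(u-s,u+s)}$. Then $|\phi'|\le s$. The sum of its Taylor remainders along the trajectory is

$$Q_{u,s}=\phi(\theta_n)-\phi(\theta_{n'})+\sum_t\alpha_t\phi'(\theta_t)g_t.$$

Each step has length between $ca$ and $3a\le s/2$. Hence

$$ca^2\,\#\{t:|\theta_t-u|\le s/2\}\le Q_{u,s}\le Ba^2\,\#\{t:|\theta_t-u|<2s\}.\tag{13}$$

By Azuma's inequality,

$$\Big|\sum_t\alpha_t\phi'(\theta_t)\big(g_t-b(\theta_t)\big)\Big|\le sD\log n$$

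except with probability $2e^{-c\log^2n}$. Let $E$ be the event that $E_0$ holds and that this bound holds for the following pairs:

- $(u,s)=(0,\omega)$;
- $s\in\{h/4,h\}$, with $u\in[-\omega,\omega]$ the midpoint of a cell $((j-1)h,jh]$, $j\in\mathbb Z$.

There are $O(G^{1/3})$ pairs, so $\mathbb P(E^c)\le BG^{-2}$.

Put $W=\sum_t\alpha_t|b(\theta_t)|$. We have $\phi'(y)/s=\operatorname{sign}(y)$ whenever $|y|>|u|+s$. Also $D\log n=o(na\omega)$. On $E$, each listed pair thus satisfies

$$W-Bna(|u|+s)-o(na\omega)\le Q_{u,s}/s\le W+o(na\omega).\tag{14}$$

**Occupation of the cells.** Work on $E$, and first take $(u,s)=(0,\omega)$. The upper bound in (13) and the lower bound in (14) give $W\le Bna\omega$. The other two bounds give

$$ca\omega\,\#\{t:|\theta_t|\le\omega/2\}\le W+o(na\omega).$$

The definition of $W$ gives $ca\omega\,\#\{t:|\theta_t|>\omega/2\}\le W$. Adding the two inequalities yields $W\ge cna\omega$.

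For a small constant $c_1$, (14) now shows that $Q_{u,s}\asymp hna\omega$ for all midpoints $|u|\le c_1\omega$ and $s\in\{h/4,h\}$. By (13), every cell inside $[-c_1\omega,c_1\omega]$ contains between $cnh/\omega$ and $Bnh/\omega$ of the iterates.

**The error on $E$.** On $E$, the point $0$ is feasible in (5), and $|\hat\theta_n|\le3D$. For $j\ge2$, the event $\hat\theta_n=jh$ therefore implies

$$\sum_tg_t\mathbf 1\{0<\theta_t\le jh\}\le0.$$

Let $j'=\min(j,\lfloor c_1\omega/h\rfloor)$. On $E$, the predictable part of this sum is at least $cn(j'h)^2/\omega$. The number of nonzero terms is at most $Bnj'h/\omega$; when $j>j'$, this is the trivial bound $n$.

Apply the Azuma–Hoeffding inequality to the martingale part, stopped after that many nonzero terms. Since $nh^3=\omega$,

$$\mathbb P(\hat\theta_n=jh,\ E)\le\exp\big(-cn(j'h)^3/\omega\big)=\exp\big(-c(j')^3\big).$$

The same bound holds for $\hat\theta_n=-jh$. Using $(\omega/h)^3=G$ and $D/h=G^{5/6}$, we obtain

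$$\mathbb E[\hat\theta_n^2;E]\le h^2\Big(1+2\sum_{2\le j\le3D/h}j^2e^{-c(j')^3}\Big)\le Bh^2.$$

**The error off $E$.** We always have $|\hat\theta_n|\le3\max(D,|\theta_n|)$. Thus

$$\mathbb E[\hat\theta_n^2;E^c]\le9D^2\,\mathbb P(E^c)+9D^{-2}\,\mathbb E\theta_n^4\le B\omega^2/G\le Bh^2.$$

Since $h^2\asymp n^{-(2+\xi)/3}$, the proof is complete. ∎
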